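# Sharp Convergence Conditions for a Simplified Alternating Direction Method without Correction Step

Claude

*Autonomous unpublished manuscript*

**Abstract**

In version B of He's proximal alternating direction method (ADM), the operators are frozen at the current iterate. A test with a constant $\nu<1$ bounds their change along the step, and a correction step follows. We study how far the correction can be dropped when the frozen operators are gradients of convex functions and the parameters are fixed. Suppose the tests use the Euclidean norm. If arbitrary monotone terms may be kept in the subproblems, convergence is guaranteed exactly for $\nu\le 1$. For convex programs, the largest possible constant in either block is exactly $4/3$, and $5/4$ can be used in both blocks at once. With He's weighted test, a convex program can cycle at $\nu=6/7$. The convergence result is also unstable under relaxation: for $\nu>2/3$, every factor in $(1,2)$ and every factor slightly below $1$ produces a cycle on some convex program. The sharpness statements refer to problems of unrestricted dimension.

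**Keywords:** alternating direction method, structured variational inequality, a posteriori condition, sharp constant, periodic orbit

## 1 Introduction

Let $\mathcal X\subset\Re^{n_1}$ and $\mathcal Y\subset\Re^{n_2}$ be closed convex sets, and put $\mathcal W=\mathcal X\times\mathcal Y\times\Re^m$. We study the structured variational inequality (VI)

$$w^*\in\mathcal W,\qquad (w-w^*)^TF(w^*)\ge0,\quad\forall\,w\in\mathcal W, \tag{1.1}$$

where $f$ and $g$ are monotone and

$$w=\begin{pmatrix}x\\y\\\lambda\end{pmatrix},\qquad F(w)=\begin{pmatrix}f(x)-A^T\lambda\\g(y)-B^T\lambda\\Ax+By-b\end{pmatrix}.$$

A solution is always assumed to exist.

He [3] gave several simplifications of the proximal ADM of [4]. His version B computes a trial point $\tilde w^k$ with $f$ and $g$ frozen at $x^k$ and $y^k$. Its proximal coefficients need only pass a test along the computed step, with a constant $\nu<1$, and a correction step then makes the iterates Fejér monotone. In [3, Section 6], He remarks that such contraction inequalities appear to be unavailable for the *direct update* $w^{k+1}=\tilde w^k$ and for the *combinative update*

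$$w^{k+1}=w^k-\alpha(w^k-\tilde w^k). \tag{1.2}$$

For general monotone operators, a familiar example shows that these updates fail. If $A=0$, $\mathcal X=\Re^2$ and $f$ is a nonzero skew-symmetric linear map, then $x^k-\tilde x^k$ is orthogonal to $x^k$, and no $\alpha$ reduces the error. The question of interest is therefore what happens when only gradients are frozen.

If the proximal coefficients dominate the global Lipschitz constants, the direct update is a standard linearized ADM for convex programs [10, Chapter 8]. A test along the step gives much less information. For the proximal gradient method, Bello Cruz and Nghia [1] proved convergence under such a test with $\nu<1/4$, in our notation. Salzo [11] reached $\nu<1$ by using descent of the objective, which is not available for the ADM. Among primal-dual methods, that of Malitsky and Pock [9] tests function values. Those of Latafat et al. [6] and Jang et al. [5] use gradient differences within their own step size rules. These results are sufficient conditions for convergence, and they do not give the critical constant for version B.

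We prove the following for fixed parameters and frozen convex gradients. The tests use the Euclidean norm, except in item 3.

1. If monotone terms may be kept in the subproblems, the direct update always converges if and only if both test constants are at most $1$.
2. For convex programs, either constant can be raised to $4/3$ if the other is at most $8/9$. Neither can exceed $4/3$, and both can equal $5/4$.
3. With the weighted test used in [3], the direct update can cycle on a convex program at $\nu=6/7$.
4. For each $\nu\in(2/3,5/4]$ there is an $\alpha_0<1$ such that $\alpha=1$ is the only factor in $(\alpha_0,2)$ that guarantees convergence on convex programs.

The examples superpose fast and slow rotations. The slow ones lengthen the step while changing the gradient very little. They need negative curvature, which is offset by the convexity gaps of the fast ones.

Building cycles from planar rotations and convex interpolation is an idea used for the heavy-ball method by Goujaud, Taylor and Dieuleveut [2]. Our convergence proof follows [6, 8] in using function values and differences of the forward step. Its bilinear form (3.2) is a multiplier of Zames–Falb type; see [7].

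Section 2 describes the scheme, and Section 3 proves convergence. Section 4 constructs periodic orbits, which give the sharpness results in Section 5. Section 6 records what remains open.

## 2 Preliminaries

### 2.1 The scheme and its conditions

We assume that

$$f=\nabla\theta_1+f_0,\qquad g=\nabla\theta_2+g_0, \tag{2.1}$$

where $\theta_i:\Re^{n_i}\to\Re$ are convex and differentiable, and $f_0,g_0$ are continuous and monotone. We call (1.1) a *convex program* if also $f_0=\nabla\psi_1$ and $g_0=\nabla\psi_2$ for differentiable convex functions $\psi_i:\Re^{n_i}\to\Re$. Fix $r,s>0$ and a symmetric positive definite matrix $H$.

**Version B with frozen gradients:**

1. Find $\tilde x^k\in\mathcal X$ such that, for all $x\in\mathcal X$,

$$(x-\tilde x^k)^T\{\nabla\theta_1(x^k)+f_0(\tilde x^k)-A^T[\lambda^k-H(A\tilde x^k+By^k-b)]+r(\tilde x^k-x^k)\}\ge0. \tag{2.2a}$$

2. Find $\tilde y^k\in\mathcal Y$ such that, for all $y\in\mathcal Y$,

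$$(y-\tilde y^k)^T\{\nabla\theta_2(y^k)+g_0(\tilde y^k)-B^T[\lambda^k-H(A\tilde x^k+B\tilde y^k-b)]+s(\tilde y^k-y^k)\}\ge0. \tag{2.2b}$$

3. Compute

$$\tilde\lambda^k=\lambda^k-H(A\tilde x^k+B\tilde y^k-b). \tag{2.2c}$$

Both subproblems are strongly monotone, so their solutions exist and are unique. For $f_0=g_0=0$ this is scheme (6.1) of [3]. The tests are

$$\|\nabla\theta_1(x^k)-\nabla\theta_1(\tilde x^k)\|^2\le\nu_1r^2\|x^k-\tilde x^k\|^2, \tag{2.3a}$$

$$\|\nabla\theta_2(y^k)-\nabla\theta_2(\tilde y^k)\|^2\le\nu_2s^2\|y^k-\tilde y^k\|^2. \tag{2.3b}$$

"Condition B" of [3] takes $\nu_1=\nu_2=\nu$. It consists of (2.3a) and the weighted test

$$\|\nabla\theta_2(y^k)-\nabla\theta_2(\tilde y^k)\|^2_{(sI+B^THB)^{-1}}\le\nu_2s\|y^k-\tilde y^k\|^2, \tag{2.4}$$

where $\|a\|_G^2=a^TGa$. As noted there, (2.3b) implies (2.4).

A pair $(\nu_1,\nu_2)\ge0$ is *admissible* for a factor $\alpha$ and a class of problems if every sequence generated by (2.2) and (1.2) that satisfies (2.3) for all $k$ converges to a solution. This is required in all dimensions. Decreasing either constant preserves admissibility.

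Use $\sqrt r\,x$, $\sqrt s\,y$ and $H^{-1/2}\lambda$ as new variables, and multiply the linear constraint by $H^{1/2}$. This preserves the form of (2.1)–(2.4) and the constants $\nu_i$. Hence we take

$$r=s=1,\qquad H=I$$

from now on.

### 2.2 Convex interpolation

We need a standard interpolation fact.

**Lemma 2.1.** *Let finitely many triples $(x_i,a_i,t_i)\in\Re^n\times\Re^n\times\Re$ satisfy*

$$t_j>t_i+\langle a_i,x_j-x_i\rangle,\qquad i\ne j.$$

*Then there is a strongly convex $C^\infty$ function $\theta$ with Lipschitz gradient such that $\nabla\theta(x_i)=a_i$ for all $i$.*

**Proof.** For small $\delta>0$, the function

$$\max_i\Big\{t_i+\langle a_i,x-x_i\rangle+\frac\delta2\|x-x_i\|^2\Big\}$$

coincides with its $i$-th quadratic near $x_i$. It is the sum of $\frac\delta2\|x\|^2$ and a finite polyhedral convex function. Its convolution with a smooth even probability density of sufficiently small support has the required properties. □

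## 3 Direct update form based on version B

In this section $\alpha=1$, and (2.3) holds for all $k$. Fix a solution $w^*$. Subscripts denote errors, so that $x_k=x^k-x^*$, $y_k=y^k-y^*$ and $\lambda_k=\lambda^k-\lambda^*$. The symbol $\Delta$ denotes the backward difference of a sequence, as in $\Delta x_k=x_k-x_{k-1}$. Put

$$u_k=Ax_k,\qquad v_k=By_k,\qquad a_k=\nabla\theta_1(x^k)-\nabla\theta_1(x^*).$$

Let $T=f_0+N_{\mathcal X}$, where $N_{\mathcal X}$ is the normal cone, and let $n^*=A^T\lambda^*-\nabla\theta_1(x^*)\in T(x^*)$. For $k\ge1$, the scheme gives a vector $n_k\in T(x^k)-n^*$ such that

$$\Delta x_k+a_{k-1}+n_k=A^T\mu_k,\qquad \mu_k:=\lambda_k+\Delta v_k,\qquad u_k=-\Delta\lambda_k-v_k. \tag{3.1}$$

The $y$-block satisfies the analogue of the first equation, with right-hand side $B^T\lambda_k$.

Fix $q\in[0,1/2]$, with $q=0$ unless the problem is a convex program. For two sequences and $p\ge0$, define

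$$S_k^p(x,t)=\langle x_k+q\Delta x_k,\,t_k\rangle+p\langle\Delta x_k,\Delta t_k\rangle. \tag{3.2}$$

For $k\ge1$ we also use $\xi_k=\Delta x_k-\Delta a_k$ and the nonnegative gaps

$$h_k=\theta_1(x^k)-\theta_1(x^*)-\langle\nabla\theta_1(x^*),x_k\rangle,\qquad \hat h_k=\psi_1(x^k)-\psi_1(x^*)-\langle n^*,x_k\rangle.$$

Terms containing $\hat h_k$ are omitted when $q=0$.

**Lemma 3.1.** *Suppose that $p\ge0$,*

$$\tau\ge1+q\qquad\text{and}\qquad\tau\nu_1+\frac{(\tau-p)^2}{\tau}\le1+2q. \tag{3.3}$$

*Let $E_k=\|x_k\|^2+2(1+q)h_k+2q\hat h_k+\tau\|\xi_k\|^2$. Then, for $k\ge2$,*

$$\Delta E_k+2h_{k-1}+\tau\Big\|\xi_{k-1}-\frac p\tau\Delta x_k\Big\|^2\le2S_k^p(u,\mu). \tag{3.4}$$

*The analogous assertion holds for the $y$-block, with $\nu_2$ and $S_k^p(v,\lambda)$.*

**Proof.** Write $d=\Delta x_k$ and $t_k=\Delta x_k+a_{k-1}$. Monotonicity of $T$ gives $\langle x_k,n_k\rangle\ge0$ and $\langle d,\Delta n_k\rangle\ge0$. For a convex program we also have $\langle d,n_k\rangle\ge\Delta\hat h_k$. Thus (3.1) yields

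$$S_k^p(u,\mu)=S_k^p(x,t)+S_k^p(x,n)\ge S_k^p(x,t)+q\Delta\hat h_k.$$

Convexity of $\theta_1$ gives $\langle x_{k-1},a_{k-1}\rangle\ge h_{k-1}$, $\langle d,a_k\rangle\ge\Delta h_k$ and $\langle d,\Delta a_k\rangle\ge0$. Since $\tau\ge1+q$,

$$\begin{aligned}\langle x_k+qd,a_{k-1}\rangle&=\langle x_{k-1},a_{k-1}\rangle+(1+q)\langle d,a_k-\Delta a_k\rangle\\&\ge h_{k-1}+(1+q)\Delta h_k-\tau\langle d,\Delta a_k\rangle.\end{aligned}$$

Moreover, $\Delta t_k=d-\xi_{k-1}$. Hence

$$\begin{aligned}2S_k^p(x,t)\ge{}&\Delta(\|x_k\|^2)+(1+2q)\|d\|^2+2h_{k-1}+2(1+q)\Delta h_k\\&-2\tau\langle d,\Delta a_k\rangle+2p\langle d,d-\xi_{k-1}\rangle.\end{aligned}$$

Expanding squares shows that the last line equals

$$\tau\Delta(\|\xi_k\|^2)+\tau\Big\|\xi_{k-1}-\frac p\tau d\Big\|^2-\tau\|\Delta a_k\|^2-\frac{(\tau-p)^2}{\tau}\|d\|^2.$$

Now (3.4) follows from $\|\Delta a_k\|^2\le\nu_1\|d\|^2$ and (3.3). The proof for the $y$-block is identical. □

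**Lemma 3.2.** *Suppose that $p_1,p_2\ge0$ and*

$$(1+p_1-p_2)^2\le(1-2q)(1+q). \tag{3.5}$$

*Let*

$$\Pi_k=(1-q)\|\lambda_k\|^2+q\|\lambda_k+\Delta\lambda_k\|^2+\|v_k\|^2+p_1\big(\|\Delta\lambda_k\|^2+\|\Delta v_k\|^2\big).$$

*Then $2S_k^{p_1}(u,\mu)+2S_k^{p_2}(v,\lambda)\le-\Delta\Pi_k$ for $k\ge2$.*

**Proof.** Write $\ell=\Delta\lambda_k$ and $e=\Delta v_k$. Substituting the expressions for $u_k$ and $\mu_k$ from (3.1), we find

$$\begin{aligned}
2\langle u_k,\mu_k\rangle+2\langle v_k,\lambda_k\rangle&=-\Delta\big(\|\lambda_k\|^2+\|v_k\|^2\big)-\|\ell+e\|^2,\\
2\langle\Delta u_k,\Delta\mu_k\rangle+2\langle e,\ell\rangle&=-\Delta\big(\|\Delta\lambda_k\|^2+\|\Delta v_k\|^2\big)-\|\Delta^2\lambda_k+\Delta^2v_k\|^2,\\
2\langle\Delta u_k,\mu_k\rangle+2\langle e,\lambda_k\rangle&=-\Delta\big(\|\lambda_k+\Delta\lambda_k\|^2-\|\lambda_k\|^2\big)+2\|\ell\|^2-\|e\|^2-\|\Delta u_k\|^2.
\end{aligned}$$

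Sum these identities with weights $1,p_1,q$, and add $2(p_2-p_1)\langle e,\ell\rangle$. The left side becomes the expression in the lemma. The right side is at most

$$-\Delta\Pi_k-\big\{(1-2q)\|\ell\|^2+2(1+p_1-p_2)\langle\ell,e\rangle+(1+q)\|e\|^2\big\}.$$

By (3.5), the form in braces is nonnegative. □

**Theorem 3.3.** *For the direct update, the pair $(1,1)$ is admissible for all problems of the form (2.1). The pairs $(4/3,24/25)$, $(8/9,4/3)$ and $(5/4,5/4)$ are admissible for convex programs.*

**Proof.** Each row of the following table satisfies (3.5), and satisfies (3.3) in both blocks.

| $(\nu_1,\nu_2)$ | $q$ | $(p_1,\tau_1)$ | $(p_2,\tau_2)$ |
|---|---|---|---|
| $(1,\,1)$ | $0$ | $(1,\,1)$ | $(1,\,1)$ |
| $(4/3,\,24/25)$ | $1/2$ | $(3/2,\,3/2)$ | $(5/2,\,25/14)$ |
| $(8/9,\,4/3)$ | $1/2$ | $(1/2,\,3/2)$ | $(3/2,\,3/2)$ |
| $(5/4,\,5/4)$ | $2/5$ | $(23/20,\,7/5)$ | $(33/20,\,7/5)$ |

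Let $E_k'$ be the analogue of $E_k$ for the $y$-block. By the two lemmas, $V_k=E_k+E_k'+\Pi_k$ is nonincreasing. Since $V_k\ge\frac12\|w^k-w^*\|^2$, the iterates are bounded. Summation over $k$ also gives

$$h_k\to0,\qquad\xi_{k-1}-\frac{p_1}{\tau_1}\Delta x_k\to0.$$

By the first limit, every cluster point of $x^k$ minimizes $\theta_1-\langle\nabla\theta_1(x^*),\cdot\rangle$ over $\Re^{n_1}$. The gradient of a differentiable convex function is continuous, so $a_k\to0$. Therefore

$$\Delta x_{k-1}-\frac{p_1}{\tau_1}\Delta x_k\to0.$$

If $p_1\ne\tau_1$, taking upper limits of norms gives $\Delta x_k\to0$. If $p_1=\tau_1$, then $\Delta^2x_k\to0$. In that case $x_{k+j}-x_k-j\Delta x_k\to0$ for every fixed $j$, and boundedness again gives $\Delta x_k\to0$.

Likewise $\Delta y_k\to0$. It follows that $\Delta^2\lambda_k=-A\Delta x_k-B\Delta y_k\to0$, and the same boundedness argument gives $\Delta\lambda_k\to0$.

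Passing to the limit in (2.2), we see that every cluster point of $w^k$ solves (1.1). Take such a point as $w^*$. Then $V_k\to0$ along a subsequence, and hence along the whole sequence. Thus $w^k\to w^*$. □

No Lipschitz continuity was used. If the gradients are globally Lipschitz, the theorem also covers the rule that doubles $r$ or $s$ and repeats the step whenever the corresponding test fails. The coefficients are then eventually constant.

## 4 Periodic orbits of version B

Fix $\alpha\in(0,2)$. In the examples, $b=0$ and $\mathcal X,\mathcal Y$ are whole spaces. We take $f_0=0$ and $\theta_2=0$. We first prescribe iterates $w^k$ and vectors $a^k$, and afterwards find $\theta_1$ with $\nabla\theta_1(x^k)=a^k$.

### 4.1 Planar modes

Identify $\Re^2$ with $\mathbb C$, with inner product $\langle a,x\rangle=\operatorname{Re}(\bar ax)$. For $\phi\in(0,2\pi)$, put

$$\zeta=e^{i\phi},\qquad z=1+\frac{\zeta-1}{\alpha},\qquad D=1-\frac1z.$$

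Note that $z\notin\{0,1\}$. If $\tilde w^k=zw^k$, then (1.2) gives $w^{k+1}=\zeta w^k$. We seek such an orbit with

$$A=\sqrt\sigma,\qquad x^k=\sqrt\rho\,\zeta^k,\qquad a^k=cx^k,$$

where $\sigma\ge0$ and $\rho>0$. We call it a *mode* of weight $\rho$. Since $\tilde w^k-w^k=D\tilde w^k$, the scheme (2.2) with a real scalar $B$ becomes

$$(D+c/z)\tilde x=\sqrt\sigma(\tilde\lambda+BD\tilde y),\qquad D\tilde y+g_0(\tilde y)=B\tilde\lambda,\qquad D\tilde\lambda=-\sqrt\sigma\,\tilde x-B\tilde y.$$

We use two types of modes.

*Type I.* There is no $y$-component, and $\tilde\lambda=-\sqrt\sigma\,\tilde x/D$. If $\sigma=0$, we omit the multiplier too.

*Type II.* Here $B=1$ and $g_0(y)=-iy$, which is monotone. Then $\tilde\lambda=(D-i)\tilde y$ and $\tilde y=-\sqrt\sigma\,\tilde x/(1-iD+D^2)$. This type is used only for small $\phi$, when the denominator is nonzero.

In both cases the first equation holds precisely when

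$$c=1-z-\sigma W,\qquad W_{\rm I}=\frac zD,\qquad W_{\rm II}=\frac{z(2D-i)}{1-iD+D^2}. \tag{4.1}$$

Each mode has a *mirror image* in which the frozen block is $y$, with $B=\sqrt\sigma$ and $(D+c/z)\tilde y=\sqrt\sigma\,\tilde\lambda$. For type I there is no $x$-component. For type II take $A=1$ and $f_0(x)=-ix$. The other two equations are then

$$(D-i)\tilde x=\tilde\lambda+\sqrt\sigma D\tilde y,\qquad D\tilde\lambda=-\tilde x-\sqrt\sigma\,\tilde y.$$

They give $\tilde\lambda=-\sqrt\sigma(2D-i)\tilde y/(1-iD+D^2)$. Thus (4.1) is unchanged, and everything below can be done in either block.

**Lemma 4.1.** *For either type and all small $\phi>0$, the number $\sigma=-\operatorname{Im}z/\operatorname{Im}W$ is positive and makes $c$ real. As $\phi\to0$, we have $\sigma\to0$ and*

$$c=-(\chi+o(1))|z-1|^2,\qquad \chi_{\rm I}=2-\alpha,\qquad\chi_{\rm II}=\frac{2-\alpha}{2}. \tag{4.2}$$

**Proof.** Put $t=\phi/\alpha$ and $\omega=z-1=it-\alpha t^2/2+O(t^3)$. Then

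$$\begin{aligned}W_{\rm I}&=\omega^{-1}+2+\omega=-i/t+2-\alpha/2+O(t),\\W_{\rm II}&=-i\big(1+(1+3i)\omega+O(t^2)\big)=-i+t+3it+O(t^2).\end{aligned}$$

Hence $\sigma\sim t^2$ for type I and $\sigma\sim t$ for type II. The choice of $\sigma$ cancels the imaginary part of $c=-\omega-\sigma W$. Its real part is $(\alpha-2)t^2+o(t^2)$ for type I and $(\alpha/2-1)t^2+o(t^2)$ for type II. □

We call these the *slow modes*. Since $c<0$, no convex function produces a slow mode on its own.

### 4.2 Superposition of the modes

A *seed* is a finite list of type I modes $(\phi_l,\sigma_l,\rho_l)$, with $\phi_l/\pi$ rational, such that

$$\beta(n):=\sum_l\rho_l\operatorname{Re}\big[\bar c_l(1-e^{in\phi_l})\big]\ge0\quad\forall\,n\in\mathbb Z,\qquad\bar\beta:=\sum_l\rho_l\operatorname{Re}c_l>0.$$

Fix a seed and an integer $J\ge2$. Define the Fejér weights and kernel by

$$\gamma_j=\frac{J-|j|}{J^2}\quad(|j|<J),\qquad\Phi(t)=\sum_{|j|<J}\gamma_je^{ijt}=\frac1{J^2}\Big|\sum_{j=0}^{J-1}e^{ijt}\Big|^2\ge0.$$

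Let $N$ be a large multiple of a common period of the seed modes. Put $\varepsilon=2\pi/N$ and $\eta=\varepsilon^{1/4}$. Form the orthogonal direct sum of the following components.

(a) The type I modes $(\phi_l+j\varepsilon,\ \sigma_l,\ \rho_l\gamma_j)$, for all $l$ and $|j|<J$.

(b) The slow modes of one chosen type with angles $j\varepsilon$, for $1\le j<J$. The $j$-th has weight $2\bar\beta\gamma_j/|c|$, where $c$ is its coefficient.

(c) A component in $\Re^N$ that does not enter the constraint, with $x^k=\eta e_k$ and $a^k=\eta(e_k-e_{k+1})/\alpha$. Here $e_k$ are the unit vectors, indexed modulo $N$.

In (c), the scheme gives $\tilde x^k=x^k-a^k$, and (1.2) gives $\eta e_{k+1}$ as required. From now on, $w^k$, $\tilde w^k$ and $a^k$ refer to the direct sum. They have period $N$.

**Lemma 4.2.** *For fixed $J$ and $N\to\infty$, uniformly in $k$ and in $n\not\equiv0\pmod N$,*

$$\langle a^k,x^k-x^{k+n}\rangle=\beta(n)\Phi(n\varepsilon)+\frac{\eta^2}{\alpha}\big(1+\mathbf 1_{\{n\equiv1\}}\big)+O(\varepsilon). \tag{4.3}$$

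*In particular, all these numbers are positive for large $N$. The components (b) and (c) of $a^k$ tend to zero in norm, and*

$$\|x^k-\tilde x^k\|^2\to\sum_l\rho_l|z_l-1|^2+\Big(1-\frac1J\Big)\frac{\bar\beta}{\chi}. \tag{4.4}$$

*These norms do not depend on $k$.*

**Proof.** A mode contributes $\rho\operatorname{Re}[\bar c(1-\zeta^n)]$ to the left side of (4.3). In (a), the coefficients differ from $c_l$ by $O(\varepsilon)$, while $|1-\zeta^n|\le2$. So (a) contributes

$$\sum_l\rho_l\operatorname{Re}\big[\bar c_l\big(1-e^{in\phi_l}\Phi(n\varepsilon)\big)\big]+O(\varepsilon)=\beta(n)\Phi(n\varepsilon)+\bar\beta\big(1-\Phi(n\varepsilon)\big)+O(\varepsilon).$$

The contribution of (b) is exactly

$$-2\bar\beta\sum_{j=1}^{J-1}\gamma_j(1-\cos nj\varepsilon)=-\bar\beta\big(1-\Phi(n\varepsilon)\big).$$

Component (c) gives the middle term of (4.3). Positivity follows from $\beta\ge0$, $\Phi\ge0$ and $\eta^2=\sqrt\varepsilon$.

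The squared norm of part (b) of $a^k$ is $\sum_j2\bar\beta\gamma_j|c|$, which tends to zero. Its contribution to $\|x^k-\tilde x^k\|^2$ is $\sum_j2\bar\beta\gamma_j|z-1|^2/|c|$. By (4.2) and $2\sum_{j\ge1}\gamma_j=1-1/J$, this tends to the last term of (4.4). Part (a) gives the first term by continuity. All vectors in (c) have norm $O(\eta)$. □

Suppose that $\theta_1$ is supplied by Lemma 2.1 and satisfies $\nabla\theta_1(x^k)=a^k$. By uniqueness in the subproblems, the method started at $w^0$ generates this nonconstant periodic orbit.

The resulting problem has a solution. If all modes have type I, it is the minimization of a strongly convex function subject to $Ax=0$, with $f_0=g_0=0$. The absent block may be represented by a scalar variable with zero operator and zero matrix.

We use slow modes of type II only with a seed in which every $\sigma_l=0$. Then $B=I$, and (1.1) reduces to the strongly monotone equation $\nabla\theta_1(x)+A^Tg_0(Ax)=0$.

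## 5 Limits of the different update forms

Our main seed is the *square*, which is the single mode $(\pi/2,0,1)$. For it,

$$c=\frac{1-i}{\alpha},\qquad|c|^2=|z-1|^2=\frac2{\alpha^2},\qquad\bar\beta=\frac1\alpha, \tag{5.1}$$

and $\alpha\beta(n)=0,2,2,0$ for $n\equiv0,1,2,3\pmod4$.

In every example below, one of $\theta_1,\theta_2$ is zero. The other is $C^\infty$ and strongly convex, with Lipschitz gradient.

### 5.1 Direct update form

**Theorem 5.1.** *Let $\alpha=1$.*

*(i) For problems of the form (2.1), the set of admissible pairs is exactly $[0,1]^2$.*

*(ii) For convex programs, the largest value of $\nu_1$ in an admissible pair is $4/3$. The same holds for $\nu_2$. Both assertions remain true within the class $f_0=g_0=0$.*

*Above these bounds there are nonconstant periodic orbits that satisfy (2.3) at every iteration.*

**Proof.** Theorem 3.3 gives the positive assertions. For the negative ones, use the square seed. By (4.3), Lemma 2.1 applies to the triples $(x^k,a^k,0)$, $0\le k<N$, and supplies $\theta_1$. Since $\tilde x^k=x^{k+1}$, Lemma 4.2 gives

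$$\frac{\|\nabla\theta_1(x^k)-\nabla\theta_1(\tilde x^k)\|^2}{\|x^k-\tilde x^k\|^2}\longrightarrow\frac{|1-i|^4}{2+(1-1/J)/\chi}\qquad(N\to\infty).$$

The quotient does not depend on $k$. As $J\to\infty$, the limit tends to $4/(2+1/\chi)$. This equals $1$ for type II, where $\chi=1/2$, and $4/3$ for type I, where $\chi=1$.

For any larger $\nu_1$, we obtain (2.3a) by choosing first $J$ and then $N$ large. Condition (2.3b) holds with $\nu_2=0$. The mirror images give the bounds on $\nu_2$. □

By Theorem 3.3, the correction step of version B is unnecessary on convex programs under (2.3), throughout the range $\nu<1$. This is no longer true when (2.3b) is weakened to (2.4).

**Theorem 5.2.** *There is a convex program with $f_0=g_0=0$ on which the direct update has a nonconstant periodic orbit satisfying (2.3a) and (2.4) at every iteration, with $\nu_1=\nu_2=6/7$.*

**Proof.** Use the mirror construction with slow modes of type I and the seed

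$$(\phi_1,\sigma_1,\rho_1)=(\pi/3,\,0,\,60),\qquad(\phi_2,\sigma_2,\rho_2)=(\pi,\,26,\,1).$$

By (4.1), $c_1=e^{-i\pi/3}$ and $c_2=15$. Hence

$$\beta(n)=30-60\cos\frac{(n+1)\pi}{3}+15\big(1-(-1)^n\big).$$

Its values for $n=0,\dots,5$ are $0,90,90,90,0,0$, and $\bar\beta=45$. So this is a seed, and Lemma 2.1 supplies $\theta_2$ as before.

On each mode, $I+B^TB$ acts as multiplication by $1+\sigma$. Letting $N\to\infty$ and then $J\to\infty$, we obtain

$$\frac{\|a^k-a^{k+1}\|^2_{(I+B^TB)^{-1}}}{\|y^k-y^{k+1}\|^2}\longrightarrow\frac{60+4\cdot225/27}{60+4+45}=\frac{280}{327}<\frac67.$$

Thus (2.4) holds for suitable $J$ and $N$. Condition (2.3a) holds because $\theta_1=0$. □

### 5.2 Combinative update form

When $\alpha\ne1$, the gradient tested at $\tilde x^k$ is no longer the one used in the next step. The resulting loss does not vanish as $\alpha\to1$.

**Theorem 5.3.** *In each of the following cases, there is a convex program with $f_0=g_0=0$ on which (1.2) has a nonconstant periodic orbit satisfying (2.3) with $\nu_2=0$:*

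*(i) $1<\alpha<2$ and $\nu_1>(4-2\alpha)/(4-\alpha)$;*

*(ii) $\nu_1>2/3$ and $\alpha_0<\alpha<1$, where $\alpha_0<1$ depends only on $\nu_1$.*

*For general problems of the form (2.1), these bounds on $\nu_1$ may be replaced by $1-\alpha/2$ and $1/2$, respectively.*

**Proof.** Use the square seed. By Lemma 4.2 and (5.1), as $N\to\infty$ and then $J\to\infty$,

$$\frac{\|a^k\|^2}{\|x^k-\tilde x^k\|^2}\longrightarrow\frac{2/\alpha^2}{2/\alpha^2+1/(\alpha\chi)}=\frac{2\chi}{2\chi+\alpha}. \tag{5.2}$$

This is $(4-2\alpha)/(4-\alpha)$ for type I and $1-\alpha/2$ for type II. We will supplement the triples $(x^k,a^k,0)$ by triples with small gradients at the points $\tilde x^k$.

Put $L_j(x)=\langle a^j,x-x^j\rangle$, with indices modulo $N$. For large $N$, (4.3) gives $L_j(x^k)<0$ whenever $j\ne k$.

(i) Fix $J,N$ so that these inequalities hold and the quotient in (5.2) is less than $\nu_1$. The point $\tilde x^k$ lies in the open segment between $x^k$ and $x^{k+1}$. Hence there is a $\kappa>0$ with $L_j(\tilde x^k)<-\kappa$ for all $j,k$.

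Add the triples $(\tilde x^k,\ \delta\tilde x^k,\ -\kappa)$, where $\delta>0$. The points $\tilde x^k$ are distinct and have equal norms, so

$$\langle\tilde x^j,\tilde x^k-\tilde x^j\rangle<0,\qquad j\ne k.$$

For small $\delta$, we also have $-\kappa+\delta\langle\tilde x^j,x^k-\tilde x^j\rangle<0$ for all $j,k$. Thus Lemma 2.1 applies to all $2N$ triples. After decreasing $\delta$ if necessary, (2.3a) holds.

(ii) Start with $\alpha=1$. Since $\beta(-1)=0$, (4.3) gives $-L_{k+1}(x^k)=\eta^2+O(\varepsilon)$. By (4.4) and (5.2), we can therefore fix $J,N$ such that

$$L_j(x^k)<0\ \ (j\ne k),\qquad-L_{k+1}(x^k)<\tfrac32\eta^2,\qquad(\|a^k\|+2\eta)^2<\nu_1\|x^k-\tilde x^k\|^2. \tag{5.3}$$

For these $J,N$, the construction depends continuously on $\alpha$ near $1$. Hence (5.3) persists for $\alpha$ slightly below $1$. Put $t=1/\alpha-1>0$, so that

$$\tilde x^k=x^{k+1}+t(x^{k+1}-x^k).$$

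Add the triples $(\tilde x^k,\ 2\eta e_{k+1},\ \frac32t\eta^2)$, where $e_{k+1}$ lies in component (c). For small $t$, we have $L_j(\tilde x^k)<0$ whenever $j\ne k+1$. For the remaining index,

$$L_{k+1}(\tilde x^k)=-tL_{k+1}(x^k)<\tfrac32t\eta^2.$$

The affine function belonging to the triple at $\tilde x^k$ is

$$x\mapsto\tfrac32t\eta^2+2\eta\big(\langle e_{k+1},x\rangle-(1+t)\eta\big).$$

At each of the other $2N-1$ points we have $\langle e_{k+1},x\rangle\le\eta$. There this function is at most $-t\eta^2/2$, while all prescribed values are nonnegative. Thus Lemma 2.1 applies, and the last inequality in (5.3) gives (2.3a). □

**Corollary 5.4.** *Let $2/3<\nu\le5/4$. There is an $\alpha_0<1$ such that, for $\alpha\in(\alpha_0,2)$, the pair $(\nu,\nu)$ is admissible for convex programs if and only if $\alpha=1$.*

**Proof.** Combine Theorems 3.3 and 5.3, noting that $(4-2\alpha)/(4-\alpha)<2/3$ for $1<\alpha<2$. □

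## 6 Conclusions

With fixed parameters and Euclidean tests, frozen convex gradients need no correction step up to the sharp constant $1$. On convex programs, the sharp bound for a single block is $4/3$. Within the range $\nu<1$ of [3], this guarantee can be destroyed by the weighted test or by an arbitrarily small relaxation of the update.

Some constants remain undetermined. For convex programs, we have located the best *common* value $\nu_1=\nu_2$ only within $[5/4,4/3]$. We do not claim that the bounds in Theorems 5.2 and 5.3 are optimal. Finally, the dimension of our examples grows as the critical constants are approached, so larger constants may be admissible in a fixed dimension.
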